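\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\var}{\operatorname{var}}
\newcommand{\med}{\operatorname*{med}}
\newcommand{\cP}{\mathcal P}

\title{A CHARACTERIZATION OF UNBIASED ESTIMATION WITH FINITE EXPECTED SAMPLE SIZE AND MORE THAN TWO MOMENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
We determine when a functional of an unknown distribution can be estimated without bias from a random number of iid observations. The family of distributions and the functional are arbitrary. An unbiased estimator with finite expected sample size and a finite moment of some order greater than 2 exists if and only if some estimator based on $n$ observations has the following property. Its error is a sample mean of centered terms with more than two moments, plus a remainder that is $O_P(n^{-r})$ for some $r>1/2$. The exponents are common to the family, but the constants need not be. The second estimator need not have a mean, and unbiased estimators can approach its asymptotic efficiency when work is measured in observations. For functions of an expectation the condition becomes piecewise H\"older differentiability, which holds for every semialgebraic function, continuous or not.

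\section{INTRODUCTION}

Rhee and Glynn (2012) removed the bias from approximations to a stochastic differential equation (SDE) by truncating a telescoping sum at an independent random level; see also McLeish (2011) and Rhee and Glynn (2015). When the approximations have strong order greater than $1/2$, their estimator has finite variance and finite expected work, and so its averages converge at the square root rate (Glynn and Whitt 1992). Multilevel Monte Carlo (Giles 2008) reaches that rate under essentially the same condition. The randomization has since been carried over to nonlinear problems, one problem at a time. In this paper we ask how far it can go, and whether any other method could go further.

To be precise, let $Y_1,Y_2,\dots$ be independent and identically distributed (iid) observations on a measurable space. Their law $P$ is known only to lie in a family $\cP$, and we wish to compute a real number $\alpha=\alpha(P)$. For example, $\alpha$ may be a quantile, the optimal value of a stochastic program, or a function of several SDE expectations. A \emph{sequential estimator} uses the observations and some independent auxiliary randomness. It stops at an almost surely finite stopping time $\tau\ge1$ and returns a value $Z$ computed from what it has seen. It is \emph{unbiased} if $EZ=\alpha(P)$ for every $P\in\cP$. We measure its work by the sample size $\tau$, and its efficiency by the product $E\tau\cdot\var Z$.

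We show that ``order greater than $1/2$'' is necessary as well as sufficient, once the error is measured from a sample mean and in probability. An unbiased estimator with $E\tau<\infty$ and a finite moment of order greater than 2 exists if and only if there are statistics $T_n$ with
\begin{equation}\label{eq:lin}
T_n=\alpha+\frac1n\sum_{i=1}^n\psi_P(Y_i)+O_P(n^{-r}),\qquad r>1/2,
\end{equation}
where $\psi_P(Y_1)$ is centered and has a finite moment of order greater than 2. The exponents do not depend on $P$, and no other uniformity is required. The work-variance product can be brought arbitrarily close to $E\psi_P^2$, with a sample size that is drawn in advance. In this regime, therefore, data-dependent stopping neither solves more problems than the Rhee--Glynn randomization nor solves them more efficiently.

The closest earlier work is that of Blanchet and Glynn (2015) and Blanchet, Glynn and Pei (2019). They combine the randomization with antithetic differences to treat smooth functions of expectations, stochastic programs and quantiles. We use their final step. It requires a mean square bound on the remainder in (\ref{eq:lin}), which they obtain in each case from smoothness, growth and moment assumptions. Chopin, Crucinio and Singh (2024) treat smooth functions through Taylor series. For Lipschitz functions such as the maximum, Syed and Wang (2023) obtain moments of order less than 2. These results are sufficient conditions for particular problems. The preprint arXiv:2612.50848 studies a different requirement for functions of the bias of a coin, namely that the second moment and the expected sample size be bounded uniformly. There, data-dependent sample sizes can be essential. For SDE expectations, Vihola (2018) showed that unbiased estimators can match the efficiency of multilevel Monte Carlo. In statistics, Klaassen (1987) related the existence of asymptotically linear estimators to asymptotically unbiased estimation of $\psi_P$.

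Our main tool upgrades (\ref{eq:lin}) from convergence in probability to convergence in mean square, using $T_n$ only as a black box. It adapts the self-correction of linear functions due to Blum, Luby and Rubinfeld (1993). Section 2 gives this construction, Section 3 proves the converse, and Section 4 works out some examples.

\section{THE BASIC IDEA}

Suppose that we are given statistics $T_n=T_n(Y_1,\dots,Y_n)$, possibly randomized, and a number $\eta\in(0,1]$. We assume that for each $P\in\cP$ there is a function $\psi=\psi_P$ such that
\begin{enumerate}
\item[i)] $E\psi(Y_1)=0$ and $E|\psi(Y_1)|^{2+\eta}<\infty$;
\item[ii)] $R_n:=T_n-\alpha-\bar\psi_n=O_P(n^{-1/2-\eta})$, where $\bar\psi_n=n^{-1}\sum_{i\le n}\psi(Y_i)$.
\end{enumerate}
The algorithm does not know $\psi$. Below, $C$ and $c$ denote positive constants that may depend on $P$.

If ii) held in mean square, we could subtract from $T_{2n}$ the average of $T_n$ over the two halves of the sample. The linear terms would cancel, and the difference would be small enough to randomize. But ii) allows $T_n$ to be arbitrary on an event whose probability tends to zero arbitrarily slowly. A median of independent copies makes failure rare, but it destroys the linear term. We therefore take medians only of quantities that are nearly equal. Exchanging one block of observations for another changes $T_n$ by an amount that hardly depends on the rest of the sample, so this amount can be found by a vote.

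\subsection{Correcting the estimator}

Fix a level $j$, put $n=2^j$, and choose powers of two $L\le M\le n$. Split $Y_1,\dots,Y_n$ into $M$ \emph{blocks} of $m=n/M$ observations. Gather the blocks into $L$ \emph{groups} $G_1,\dots,G_L$ of $\ell=M/L$ blocks, so that a group holds $g=n/L$ observations. Let $G_s^-$ be $G_s$ without its last block. Set
\[
\delta=\frac1{LM\sqrt n},\qquad \rho=\frac{M}{L^2\sqrt n}.
\]

A \emph{call} evaluates $T_g$ on $\ell$ blocks, after a uniformly random permutation of the $g$ observations and with fresh auxiliary randomness. We make one call $T(G_s)$ for each $s$, and one call $T(G_s^-,B)$ for each $s$ and each block $B$. For blocks $B$ and $B'$, define
\begin{align*}
D(B,B')&=\ell\,\med_{s}\big[T(G_s^-,B)-T(G_s^-,B')\big],\\
V(B)&=\med_s\Big[T(G_s)+\frac1\ell\sum_{B'\subset G_s}D(B,B')\Big],\\
\hat\alpha&=\med_s T(G_s).
\end{align*}
Let $V^*(B)$ be the point of $[\hat\alpha-\rho,\hat\alpha+\rho]$ nearest to $V(B)$. Let $S_j$ be the point of $[-n,n]$ nearest to $M^{-1}\sum_BV^*(B)$. If the parameters chosen below violate $L\le M\le n$, which happens for only finitely many $j$, put $S_j=0$.

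Fix $P$. Suppose that i) holds, and that $L=L_j$ and $M=M_j$ satisfy
\begin{equation}\label{eq:par}
L\ge j^2\ \text{ and }\ M^\eta\ge L^{10}\ \text{ for large }j,\qquad p:=P(|R_g|>\delta)\to0 .
\end{equation}
We claim that
\begin{equation}\label{eq:ms}
E(S_j-\alpha-\bar\psi_n)^2\le \frac{C}{nL^2}.
\end{equation}
Since $S_j$ is bounded, it suffices to prove this for large $j$. Write $y(B)$ and $y(G_s)$ for the averages of $\psi$ over a block and over a group. Say that a call \emph{fails} if its value differs by more than $\delta$ from $\alpha$ plus the average of $\psi$ over its inputs.

\medskip
\emph{Few blocks can cause failure.} Consider a call on $\ell$ independent blocks, and let $F$ be the indicator that it fails. Because of the random permutation, the conditional expectation of $F$ given any one block $B$ is the same function $\pi(B)$. The $\ell$ centered conditional expectations are orthogonal projections of $F-p$ onto mutually orthogonal subspaces. Hence $\ell\var\pi(B)\le\var F\le p$.

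Call $B$ \emph{bad} if $\pi(B)>1/10$, and \emph{good} otherwise. Once $p\le1/20$, Chebyshev's inequality gives
\[
q:=P(B\text{ is bad})\le400p/\ell .
\]
In particular $\ell q\to0$.

\medskip
\emph{The votes succeed.} Call a group $G_s$ \emph{sound} if it contains no bad block, the call $T(G_s)$ does not fail, and $|y(G_s)|\le\rho/4$. The groups are sound independently of one another. Each is unsound with probability at most
\[
\ell q+p+\frac{16E\psi^2}{g\rho^2},
\]
which tends to zero because $g\rho^2=M^2/L^5\to\infty$.

Next, condition on a good block $B$. The $L-1$ calls $T(G_s^-,B)$ with $B\not\subset G_s$ are then independent, and each fails with probability at most $1/10$.

Let $\mathcal E$ be the event that more than half of the groups are sound and that, for every good block $B$, fewer than $L/4$ of the $L$ calls $T(G_s^-,B)$ fail. Hoeffding's inequality and a union bound give
\[
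P(\mathcal E^c)\le(M+1)e^{-cL}.
\]
Since $L\ge j^2$, this is smaller than any fixed power of $1/n$.

Assume that $\mathcal E$ occurs, and let $B$ and $B'$ be good. For more than half of the indices $s$, neither $T(G_s^-,B)$ nor $T(G_s^-,B')$ fails. For these $s$, their difference is within $2\delta$ of $(y(B)-y(B'))/\ell$. Therefore
\[
|D(B,B')-y(B)+y(B')|\le2\ell\delta .
\]
For a sound group, the bracket defining $V(B)$ is then within $\delta+2\ell\delta$ of
\[
\alpha+y(G_s)+\big(y(B)-y(G_s)\big)=\alpha+y(B).
\]
Taking medians, we obtain
\[
|V(B)-\alpha-y(B)|\le3\ell\delta\quad\text{for every good }B,\qquad
|\hat\alpha-\alpha|\le\delta+\rho/4\le\rho/2 .
\]

\medskip
\emph{The remaining blocks contribute little.} We continue on $\mathcal E$ and bound $|V^*(B)-\alpha-y(B)|$.
\begin{itemize}
\item If $B$ is good and $|y(B)|\le\rho/2$, then $\alpha+y(B)\in[\hat\alpha-\rho,\hat\alpha+\rho]$, so the error is at most $3\ell\delta$.
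\item Otherwise the error is at most $3\rho/2+|y(B)|$. This is at most $2\rho$ if $|y(B)|\le\rho/2$, and at most $4|y(B)|$ if not.
\end{itemize}
For large $j$ we have $|\alpha|+3\rho/2\le n$, so the restriction to $[-n,n]$ has no effect. If $K$ is the number of bad blocks, it follows that on $\mathcal E$
\begin{equation}\label{eq:three}
|S_j-\alpha-\bar\psi_n|\le3\ell\delta+\frac{2\rho K}{M}+\frac4M\sum_B|y(B)|\,I\big(|y(B)|>\rho/2\big).
\end{equation}

The first term equals $3/(L^2\sqrt n)$. The variable $K$ is binomial with mean $Mq=L\ell q\le L$, so $\|K\|_2\le2L$. The second term therefore has $L^2$ norm at most $4/(L\sqrt n)$.

For the third term, put $\lambda=\rho\sqrt m=\sqrt M/L^2$ and
\[
W=\sqrt m\,|y(B)|\,I\big(\sqrt m\,|y(B)|>\lambda/2\big).
\]
By i) and the Marcinkiewicz--Zygmund inequality, $\|\sqrt m\,y(B)\|_{2+\eta}\le C$. Hence $EW\le C\lambda^{-1-\eta}$ and $\|W\|_2\le C\lambda^{-\eta/2}$. The blocks are independent, so the third term has $L^2$ norm at most
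\[
\frac4{\sqrt n}\big(\sqrt M\,EW+\|W\|_2\big)
\le\frac C{\sqrt n}\big(L^{2+2\eta}M^{-\eta/2}+L^\eta M^{-\eta/4}\big)
\le\frac{C}{L\sqrt n},
\]
where the last step uses (\ref{eq:par}) and $\eta\le1$.

Finally, $|S_j|\le n$ and $\|\bar\psi_n\|_{2+\eta}\le C$. By H\"older's inequality, the contribution of $\mathcal E^c$ to (\ref{eq:ms}) is smaller than any fixed power of $1/n$. This proves (\ref{eq:ms}).

\medskip
\emph{Choice of parameters.} Under i) and ii), take
\begin{equation}\label{eq:choice}
L_j=2^{\lfloor\eta^2j/50\rfloor},\qquad M_j=2^{\lfloor\eta j/4\rfloor}.
\end{equation}
The first two conditions in (\ref{eq:par}) hold for large $j$. The third holds because
\[
\delta g^{1/2+\eta}=\frac{n^\eta}{L^{3/2+\eta}M}\to\infty .
\]

Two other choices are useful. In both, $L_j$ is the least power of two that is at least $j^2$.
\begin{itemize}
\item With $M_j=2^{\lfloor\sqrt j\rfloor}$, condition (\ref{eq:par}) holds whatever the value of $\eta$. Thus $\eta$ may be unknown and may depend on $P$.
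\item With $M_j=L_j^{10}$, the tolerance $\delta$ is of exact order $g^{-1/2}(\log g)^{-23}$. Thus (\ref{eq:par}) holds if $E|\psi|^3<\infty$ and $R_n=o_P(n^{-1/2}(\log n)^{-23})$.
\end{itemize}
In all three cases $L_j/L_{j-1}$ is bounded and $\sum_j1/L_j<\infty$.

\subsection{Removing the bias}

Given $2^i$ observations, let $\Delta_i$ be $S_i$ minus the average of the two values of $S_{i-1}$ computed from the two halves. The sample means of $\psi$ cancel exactly, so (\ref{eq:ms}) gives
\[
E\Delta_i=ES_i-ES_{i-1},\qquad E\Delta_i^2\le C2^{-i}L_i^{-2},\qquad|\Delta_i|\le2^{i+1}.
\]

Fix $j\ge1$. Let $N$ be independent of the observations, with
\[
P(N=i)=q_i:=2^{j-i}/L_i\qquad(i>j),
\]
and $N=0$ with the remaining probability. Define
\[
Z_j=S_j+I(N>j)\,\Delta_N/q_N ,
\]
where $\Delta_N$ uses fresh observations. The sample size $\tau_j$ and the correction term satisfy
\[
E\tau_j=2^j\Big(1+\sum_{i>j}\frac1{L_i}\Big),\qquad
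E(Z_j-S_j)^2=\sum_{i>j}\frac{E\Delta_i^2}{q_i}\le C2^{-j}\sum_{i>j}\frac1{L_i}.
\]
In particular $Z_j$ is integrable. By (\ref{eq:ms}),
\[
EZ_j=ES_j+\sum_{i>j}E\Delta_i=\lim_{i\to\infty}ES_i=\alpha .
\]
For $\eta'>0$, the bound on $|\Delta_i|$ also gives
\[
E|Z_j-S_j|^{2+\eta'}\le C_j\sum_{i>j}\frac{(4^iL_i)^{\eta'}}{L_i},\qquad
E\tau_j^{1+\eta'}\le C_j\Big(1+\sum_{i>j}\frac{2^{i\eta'}}{L_i}\Big).
\]
Under (\ref{eq:choice}), both sums converge for a sufficiently small $\eta'$ that depends only on $\eta$. We have proved the following.

\begin{theorem}\label{thm:suff}
Suppose that i) and ii) hold for every $P\in\cP$, with the same $\eta$. Then there are $\eta'>0$ and unbiased estimators $Z_1,Z_2,\dots$, with sample sizes $\tau_j$ independent of the observations, such that for every $P\in\cP$
\[
E|Z_j|^{2+\eta'}+E\tau_j^{1+\eta'}<\infty,\qquad E\tau_j\sim2^j,\qquad E(Z_j-\alpha-\bar\psi_{2^j})^2=o(2^{-j}).
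\]
In particular, $E\tau_j\cdot\var Z_j\to E\psi^2$ as $j\to\infty$.

The same conclusions hold with $\eta'=0$ if $\eta$ is allowed to depend on $P$. They also hold with $\eta'=0$ if i) holds with $\eta=1$ and ii) is weakened to $R_n=o_P(n^{-1/2}(\log n)^{-23})$.
\end{theorem}

Computing $S_j$ takes about $LM$ calls, and we do not claim that the expected running time of $Z_j$ is finite in general. It can be made finite if $T_n$ takes $n^{1+o(1)}$ operations and ii) is strengthened to $P(|R_n|>n^{-1/2-\eta})=O(n^{-\eta})$. In that case, let $M=L$ be the least power of two that is at least $j^2$, and put
\[
V(B)=T(B),\qquad\delta=g^{-1/2-\eta},\qquad\rho=n^{-1/2+\eta/4}.
\]
Call a block bad when its single call fails. Then (\ref{eq:three}) holds outside an event of probability $O(e^{-cL})$, and $\|K/M\|_2=O(g^{-\eta/2})$. The estimates following (\ref{eq:three}) bound the left side of (\ref{eq:ms}) by $O(n^{-1-\eta^2/5})$. Randomizing with $2^{\eta^2i/10}$ in place of $L_i$ gives finite expected running time.

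\section{THE CONVERSE}

Now let $Z$ be any unbiased sequential estimator with $\var Z<\infty$ and $E\tau<\infty$ under every $P\in\cP$. We shall construct statistics $T_n$ from it. Short runs of $Z$ are averaged over all reorderings of the sample, and long runs are simply replicated. For $m\ge1$, put
\[
Z^{[m]}=Z\,I(\tau\le m),\qquad t_m=E[Z^2;\tau>m].
\]
Then $t_m\to0$.

\medskip
\emph{The function $\psi$.} Define
\[
\psi_m(x)=\sum_{i=1}^m\big(E[Z^{[m]}\mid Y_i=x]-EZ^{[m]}\big).
\]
For a bounded function $h$ with $Eh(Y_1)=0$, let $H=\sum_{i\le\tau}h(Y_i)$. The variable $Z^{[m]}I(\tau<i)$ is independent of $Y_i$, so
\[
E[\psi_m(Y_1)h(Y_1)]=\sum_{i\le m}E[Z^{[m]}h(Y_i)]=E[Z^{[m]}H].
\]
Wald's identities give $EH=0$ and $EH^2=E\tau\cdot Eh^2$. By the Cauchy--Schwarz inequality, $(\psi_m)$ is a Cauchy sequence in $L^2(P)$. Its limit $\psi$ is centered and satisfies
\begin{equation}\label{eq:psi}
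E[\psi h]=E[(Z-\alpha)H],\qquad E(\psi-\psi_m)^2\le t_m\,E\tau,\qquad E\psi^2\le E\tau\cdot\var Z .
\end{equation}
The last inequality is the calculation behind the sequential information bound of Wolfowitz (1947).

\medskip
\emph{The short runs.} Averaging $Z^{[m]}$ over the auxiliary randomness gives a function of $Y_1,\dots,Y_m$ that does not depend on $P$. (Set it to zero where the integral diverges.) For $n\ge m$, let $U_n$ be the average of this function over all ordered $m$-tuples of distinct observations among $Y_1,\dots,Y_n$.

We use the orthogonal decomposition of Hoeffding (1948). The component of order $i$ of $U_n$ has variance equal to that of the corresponding component of the symmetrized kernel, multiplied by $\binom mi/\binom ni\le(m/n)^i$. Consequently
\[
E\Big(U_n-EZ^{[m]}-\frac1n\sum_{i\le n}\psi_m(Y_i)\Big)^2\le\Big(\frac mn\Big)^2EZ^2 .
\]

\medskip
\emph{The long runs.} Run independent replications of $Z$ on consecutive stretches of $Y_1,Y_2,\dots$, and let $\nu_n$ be the number completed within the first $n$ observations. Then $\nu_n\le n$, and $\nu_n/n\to1/E\tau$ almost surely. Let $A_n$ be the average of $Z\,I(\tau>m)$ over the completed replications, with $A_n=0$ if there are none. By Kolmogorov's maximal inequality, the first $n$ centered partial sums of these terms are uniformly $O_P(\sqrt{nt_m})$. This remains true when $m$ depends on $n$. Hence
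\[
A_n-E[Z;\tau>m]=O_P\big(\sqrt{t_m/n}\big).
\]

Set $m=\lfloor n^{1/4}\rfloor$ and $T_n=U_n+A_n$. Since $EZ^{[m]}+E[Z;\tau>m]=\alpha$, the last two estimates and (\ref{eq:psi}) give
\begin{equation}\label{eq:conv}
T_n-\alpha-\bar\psi_n=O_P\big(n^{-3/4}+\sqrt{t_m/n}\big)=o_P(n^{-1/2}).
\end{equation}

\medskip
\emph{A higher moment gives a rate.} Suppose that $E|Z|^{2+\eta}<\infty$ for some $\eta\in(0,1]$. The inequalities of H\"older and Markov give
\[
t_m\le\|Z\|_{2+\eta}^2\,(E\tau/m)^{\eta/(2+\eta)}=O(m^{-\eta/3}).
\]
The remainder in (\ref{eq:conv}) is therefore $O_P(n^{-1/2-\eta/24})$.

Let $a\in(1,2)$ be the exponent conjugate to $2+\eta$. Burkholder's inequality gives
\[
E|H|^a\le C\,E\Big(\sum_{i\le\tau}h(Y_i)^2\Big)^{a/2}\le C\,E\sum_{i\le\tau}|h(Y_i)|^a=C\,E\tau\cdot E|h|^a .
\]
By (\ref{eq:psi}), $|E[\psi h]|\le C\|h\|_a$ for every bounded centered $h$. Since $\psi$ is centered, the same bound holds for every bounded $h$, with $C$ doubled. Hence $\psi\in L^{2+\eta}(P)$. We have proved the following.

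\begin{theorem}\label{thm:nec}
Suppose that $Z$ is unbiased, with finite variance and finite expected sample size under every $P\in\cP$. Then there are statistics $T_n$ and centered functions $\psi=\psi_P$ such that, for every $P\in\cP$,
\[
E\psi^2\le E\tau\cdot\var Z,\qquad R_n=o_P(n^{-1/2}).
\]
If also $E|Z|^{2+\eta}<\infty$ for every $P\in\cP$, where $\eta\in(0,1]$, then i) and ii) hold with $\eta/24$ in place of $\eta$.
\end{theorem}

Call $\alpha$ \emph{debiasable} on $\cP$ if there are $\eta>0$ and an unbiased estimator such that $E\tau<\infty$ and $E|Z|^{2+\eta}<\infty$ for every $P\in\cP$. Theorems \ref{thm:suff} and \ref{thm:nec} together give the characterization.

\begin{theorem}\label{thm:main}
The functional $\alpha$ is debiasable on $\cP$ if and only if there are statistics $T_n$ and $\eta\in(0,1]$ for which i) and ii) hold under every $P\in\cP$.

In that case, fix $P\in\cP$. The infimum of $E\tau\cdot\var Z$ over the estimators in the definition of debiasability equals the infimum of $E\psi_P^2$ over all such sequences $(T_n)$. The first infimum is unchanged if $\tau$ is required to be independent of the observations.
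\end{theorem}

These statements concern each fixed $P$. The moments of $Z$ need not be locally bounded in $P$, and even the superefficiency of a sequence $(T_n)$ is inherited. Simons (1980) observed that unbiased sequential estimators can violate the Cram\'er--Rao bound.

\section{SOME EXAMPLES}

Any known expansion of the form (\ref{eq:lin}) now yields an unbiased estimator, with no further estimates. We consider three examples.

\medskip
\emph{Quantiles}: Let $\cP$ consist of the laws on $\mathbb R$ whose distribution function $F$ has a bounded second derivative near its $u$-quantile $\xi$, with $F'(\xi)>0$. Bahadur (1966) showed that the sample quantile satisfies (\ref{eq:lin}) with
\[
\psi(x)=\frac{u-I(x\le\xi)}{F'(\xi)}
\]
and an almost sure remainder $O(n^{-3/4}\log n)$. Thus $\xi$ is debiasable without any condition on the tails of $F$. The work-variance product can be brought arbitrarily close to $u(1-u)/F'(\xi)^2$.

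\medskip
\emph{Functions of an expectation}: Let $\alpha=f(\theta)$, where $\theta=EY_1\in\mathbb R^d$. For $\beta\in(0,1)$, say that $f$ is \emph{piecewise $C^{1,\beta}$} if $\mathbb R^d$ is a countable union of closed sets $K_i$ with $f=F_i$ on $K_i$, where each $F_i$ is a function on $\mathbb R^d$ with a $\beta$-H\"older gradient. The function $f$ itself need not be continuous.

Suppose first that $f$ is piecewise $C^{1,\beta}$ and that $E|Y_1|^{2+\epsilon}<\infty$. Let $\bar Y_n$ be the sample mean. Put $T_n=F_{\hat\imath}(\bar Y_n)$, where $\hat\imath$ is the least $i$ such that $\bar Y_n$ is within $n^{-1/4}$ of $K_i$. (Closed sets are used in the same way for testing by Dembo and Peres 1994.)

Let $i$ be the least index with $\theta\in K_i$. The earlier sets are closed, so they lie at a positive distance from $\theta$, and $P(\hat\imath=i)\to1$. Taylor's theorem then gives i) and ii), with
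\[
\psi(x)=\nabla F_i(\theta)\cdot(x-\theta),\qquad\eta=\min(\epsilon,\beta/2).
\]

Conversely, suppose that $f(\theta)$ is debiasable on the normal laws $N(\theta,I)$, with exponent $\eta\le1$. We decompose the estimator according to its sample size, as Holtz, Nazarov and Peres (2011) do for coin tossing. Let
\[
K_i=\{\theta:\ |\theta|\le i,\ E_\theta|Z|^{2+\eta}+E_\theta\tau\le i\}.
\]
These sets cover $\mathbb R^d$. They are compact, by Fatou's lemma applied to the normal densities on each event $\{\tau=n\}$.

Let $A_0=\{\tau=1\}$ and $A_j=\{2^{j-1}<\tau\le2^j\}$ for $j\ge1$. Put $\phi_j(\theta)=E_\theta[Z;A_j]$, so that $f=\sum_j\phi_j$. For $x\in K_i$, a change of measure on the first $2^j$ observations gives
\[
\phi_j(y)=E_x\big[Z\,I(A_j)\,e^{v\cdot\Gamma-|v|^2/2}\big],\qquad v=2^{j/2}(y-x),
\]
where $\Gamma$ is a standard normal vector. When $|v|\le1$, the exponential and its first two derivatives in $v$ are bounded in every $L^b$ with $b<\infty$. Also $P_x(A_j)\le2i\,2^{-j}$.

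Put $\beta=\eta/4$, so that $1/(2+\eta)+(1+\beta)/2<1$. H\"older's inequality for three factors gives
\begin{equation}\label{eq:phi}
|\nabla^r\phi_j(y)|\le C\,2^{j(r-1-\beta)/2}\qquad(r=0,1,2)
\end{equation}
whenever $x\in K_i$ and $|y-x|\le2^{-j/2}$, with $C$ depending on $i$. In particular, $f$ and $w=\sum_j\nabla\phi_j$ are bounded on $K_i$.

Take distinct $x,y\in K_i$ and put $h=|x-y|$. For the terms with $2^{-j/2}\ge h$, use Taylor's theorem and (\ref{eq:phi}) with $r=2$. For the other terms, use (\ref{eq:phi}) with $r=0,1$ at both $x$ and $y$. Summing the geometric series gives
\[
|f(y)-f(x)-w(x)\cdot(y-x)|\le Ch^{1+\beta},\qquad|w(y)-w(x)|\le Ch^\beta .
\]
Whitney's extension theorem (Stein 1970, Chapter VI, Theorem 4) states that bounded $f$ and $w$ satisfying these two inequalities on a closed set are the restrictions of a function with $\beta$-H\"older gradient and of its gradient. We conclude as follows.

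\begin{theorem}\label{thm:mean}
For $f:\mathbb R^d\to\mathbb R$ and $\epsilon>0$, the following are equivalent:
\begin{enumerate}
\item[a)] $f(EY_1)$ is debiasable on the family of all laws with $E|Y_1|^{2+\epsilon}<\infty$;
\item[b)] $f(EY_1)$ is debiasable on the family of laws $N(\theta,I)$, $\theta\in\mathbb R^d$;
\item[c)] $f$ is piecewise $C^{1,\beta}$ for some $\beta\in(0,1)$.
\end{enumerate}
\end{theorem}

Every semialgebraic $f$ satisfies c). Indeed, $\mathbb R^d$ splits into finitely many embedded $C^2$ manifolds on each of which $f$ is $C^2$ (van den Dries 1998, Chapter 7). Each manifold is a countable union of compact pieces from which $f$ extends to a compactly supported $C^2$ function. So the largest of several expectations is debiasable, including at ties. So are the least index attaining that maximum and the rank of an expected matrix. The proof above also shows that $E|Z|^{2+\eta}+E\tau$ cannot stay bounded near a point where $f$ is not differentiable.

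On the other hand, let $f(\theta)=\sum_i2^{-i}|\theta-r_i|$, where $(r_i)$ is dense in $[0,1]$. This function is Lipschitz, so $f(\bar Y_n)$ converges at the square root rate. It is not debiasable on the normal laws. Otherwise, by Baire's theorem, one of the closed sets in c) would contain a subinterval of $[0,1]$, and $f$ would be differentiable at some $r_i$.

\medskip
\emph{Functions of SDE expectations}: Let $X$ solve an SDE, and let $k$ be an $\mathbb R^d$-valued path functional. Suppose that coupled approximations $k_n$ to $k(X)$ can be generated at cost $O(2^n)$, and that
\[
E|k_n-k(X)|^2=O(2^{-2rn})\ \text{ for some }r>1/2,\qquad\sup_nE|k_n|^3<\infty .
\]
The first condition is that of Rhee and Glynn (2012). Draw an independent level $J\ge0$ with probabilities $p_n$ proportional to $2^{-\gamma n}$, where $1<\gamma<2r$. Take $Y=(k_J-k_{J-1})/p_J$ as an observation, with $k_{-1}=0$.

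Then $EY=Ek(X)$, and $Y$ has finite expected cost. H\"older's inequality gives
\[
E|Y|^{2+\epsilon}\le C\sum_n2^{\gamma(1+\epsilon)n-2r(1-\epsilon)n},
\]
which is finite for small $\epsilon>0$. By Theorems \ref{thm:suff} and \ref{thm:mean}, $f(Ek(X))$ has an unbiased estimator with finite variance and finite expected simulation effort for every piecewise $C^{1,\beta}$ function $f$.

\medskip
Theorem \ref{thm:main} settles the existence question, and the attainable efficiency, when a moment of order greater than 2 is required. If only a finite variance is required, our two conditions do not meet. A remainder $o_P(n^{-1/2})$ with $E\psi^2<\infty$ is necessary. A remainder $o_P(n^{-1/2}(\log n)^{-23})$ with $E|\psi|^3<\infty$ is sufficient. We have not determined the exact condition in that case.

\section*{REFERENCES}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bahadur, R. R. 1966. A note on quantiles in large samples. \emph{Annals of Mathematical Statistics} 37:577--580.
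\item Blanchet, J. H. and P. W. Glynn. 2015. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Proceedings of the 2015 Winter Simulation Conference}, 3656--3667.
\item Blanchet, J. H., P. W. Glynn and Y. Pei. 2019. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.
\item Blum, M., M. Luby and R. Rubinfeld. 1993. Self-testing/correcting with applications to numerical problems. \emph{Journal of Computer and System Sciences} 47:549--595.
\item Chopin, N., F. R. Crucinio and S. S. Singh. 2024. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.
\item Dembo, A. and Y. Peres. 1994. A topological criterion for hypothesis testing. \emph{Annals of Statistics} 22:106--117.
\item Giles, M. B. 2008. Multilevel Monte Carlo path simulation. \emph{Operations Research} 56:607--617.
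\item Glynn, P. W. and W. Whitt. 1992. The asymptotic efficiency of simulation estimators. \emph{Operations Research} 40:505--520.
\item Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19:293--325.
\item Holtz, O., F. Nazarov and Y. Peres. 2011. New coins from old, smoothly. \emph{Constructive Approximation} 33:331--363.
\item Klaassen, C. A. J. 1987. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Annals of Statistics} 15:1548--1562.
\item McLeish, D. 2011. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications} 17:301--315.
\item Rhee, C. and P. W. Glynn. 2012. A new approach to unbiased estimation for SDE's. In \emph{Proceedings of the 2012 Winter Simulation Conference}.
\item Rhee, C. and P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63:1026--1043.
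\item Simons, G. 1980. Sequential estimators and the Cram\'er--Rao lower bound. \emph{Journal of Statistical Planning and Inference} 4:67--74.
\item Stein, E. M. 1970. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton: Princeton University Press.
\item Syed, Y. and G. Wang. 2023. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.
\item van den Dries, L. 1998. \emph{Tame Topology and O-minimal Structures}. Cambridge: Cambridge University Press.
\item Vihola, M. 2018. Unbiased estimators and multilevel Monte Carlo. \emph{Operations Research} 66:448--462.
\item \emph{Where curvature matters in adaptive estimation of nested expectations}. Preprint, arXiv:2612.50848.
\item Wolfowitz, J. 1947. The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Annals of Mathematical Statistics} 18:215--230.
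\end{list}

\end{document}
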